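# On Global Convergence and Its Failure in Structured State Space Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Scaling rules for state space models (SSMs) ensure that features move in the first gradient step, however large the model. We ask whether training then reaches the minimum of the loss. We study Mamba's selective layer with zero-order hold discretization and untrained step sizes, under the squared loss and the feature learning scaling of Vankadara et al. (2024). The number of states may be infinite.

With Mamba's default real spectrum, training can fail. On a task with two examples and large labels, gradient flow with high probability keeps a constant fraction of its initial loss forever, at every state size. Two states solve the same task if the transition matrix is frozen.

With the complex S4D-Lin spectrum, training succeeds. For fixed input features, generic step sizes and any finite dataset, gradient descent with a small learning rate converges linearly to a global minimum with high probability. This holds once the state size passes a threshold exponential in the label norm, and a denser spectrum makes that dependence polynomial. The guarantee extends to minibatch SGD with a smooth trainable backbone of any depth, provided that the features are normalized, the readout stays bounded and away from zero, and the step sizes come from the raw tokens and distinguish the training sequences.

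## 1 Introduction

State space models such as S4D and Mamba (Gu et al., 2022; Gu and Dao, 2023) summarize a sequence in a linear recurrent state. They are enlarged by adding channels or states, and their initialization and learning rates must be adjusted as these dimensions grow.

For standard architectures, the Maximal Update Parameterization (Yang and Hu, 2021) supplies this adjustment. Vankadara et al. (2024) observed that SSMs fall outside its theory: the $n$-th state has a gain of order $1/n$, so the coordinates are not identically distributed. From the first forward and backward passes they derived a replacement, $\mu$P-SSM, designed to keep the states, the outputs and the transition matrix moving at scale.

Features that move need not move to a good place. In the kernel regime, overparameterization guarantees global convergence because the features stay put (Jacot et al., 2018; Du et al., 2019). General results for feature learning limits instead assume that training converges (Chizat and Bach, 2018; Chen et al., 2025). This leaves a basic question open:

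*Given arbitrarily many states, does an SSM that learns features also minimize its loss?*

We show that the two standard diagonal initializations give opposite answers. Throughout, we use the squared loss, zero-order hold (ZOH) discretization and step sizes that do not depend on trained parameters.

**Contributions:**

- We prove that no number of states makes Mamba's default real spectrum reliably trainable. On a two-example task with large labels, gradient flow fails with probability close to one. The cause is feature learning in the transition matrix, since freezing that matrix restores convergence (Theorem 2.1, Proposition 2.2).
- For complex spectra and fixed features, we prove linear convergence to a global minimum on any finite dataset, given generic step sizes, enough states and a small learning rate. Neither the learning rate nor the convergence rate depends on the state size (Theorem 3.3).
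- We extend this guarantee to SGD with a deep trainable backbone, under the normalization and step size conditions of Proposition 3.4(b).
- In the complex case and at fixed width, we show that the infinite-state limit describes full-batch training uniformly in time and is not a kernel limit (Proposition 4.1).

| Initial poles | Trained | Data | Outcome | State size |
|---|---|---|---|---|
| $-n$ | $\mathbf A,\mathbf B,\mathbf C$ | recency task, large labels | loss stays large | every $N_x\le\infty$ |
| $-n$ | $\mathbf B,\mathbf C$ | recency task | zero loss | $N_x\ge2$ |
| $-\frac12+\mathrm i\pi n$ | $\mathbf A,\mathbf B,\mathbf C$ | any, generic step sizes | global minimum | $N_x\ge e^{C(1+\lVert\mathbf Y\rVert)}$ |
| $-\frac12+\mathrm i\pi n^\nu$, $\frac12<\nu<1$ | $\mathbf A,\mathbf B,\mathbf C$ | any | global minimum | $N_x\ge C(1+\lVert\mathbf Y\rVert)^{1/(1-\nu)}$ |

Table 1: High-probability outcomes of gradient flow with fixed features. Here $\mathbf Y$ is the label vector, and $C$ depends on the inputs and the confidence level.

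## 2 On the failure of training in real SSMs at any state size

### 2.1 Selective SSMs in the feature learning scaling

**The layer.** The training set has $P$ sequences of lengths $L_p\le L$ and labels $\mathbf Y\in\mathbb R^P$. Sequence $p$ enters the layer as features $u^p_l\in\mathbb R^{N_u}$, and we write $\hat u=u/\sqrt{N_u}$. For channel $i\le N_u$ and mode $n\le N_x$, the S6 layer without biases computes, from $x_0=0$,

$$
x_{l,in}=e^{\tau_{l,i}a_{in}}x_{l-1,in}+\frac{e^{\tau_{l,i}a_{in}}-1}{a_{in}}\langle\beta_n,\hat u_l\rangle\,u_{l,i},
\qquad
y_{l,i}=\mathrm{Re}\sum_n\langle\gamma_n,\hat u_l\rangle\,x_{l,in}. \tag{1}
$$

The step sizes $\tau^p_{l,i}>0$ may depend on the input and the channel, but not on trained parameters. The prediction and the loss are

$$
f_p=g_p+\frac1{N_u}\sum_i v^p_i\,y^p_{L_p,i},\qquad \mathcal L=\tfrac12\|f-\mathbf Y\|^2 .
$$

The features $u$, readouts $v$ and offsets $g$ are either fixed or $C^2$ functions of finitely many *backbone* parameters $\vartheta$.

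**Initialization.** The vectors $\beta_n,\gamma_n\in\mathbb R^{N_u}$ are independent standard Gaussians. The poles $a_{in}$ are the diagonal entries of the transition matrices $\mathbf A^{(i)}$, and we consider two choices.

- *Real* (S4D-Real, Mamba's default): $a_{in}=-e^{\alpha_{in}}$, initialized at $-n$.
- *Complex*: $a_{in}=-e^{\alpha_{in}}+\mathrm i\omega_{in}$, initialized at $-\frac12+\mathrm i\omega_n$, where $\omega_n=\pi n^\nu$ and $\frac12<\nu\le1$. The case $\nu=1$ is S4D-Lin.

**Training.** Let $\theta$ collect the parameters and let $\theta^0$ be its initial value. For constants $\kappa_B,\kappa_C>0$, gradients are taken with respect to the norm

$$
\|\Delta\theta\|^2=\frac1{N_u}\sum_{i,n}\big(\Delta\alpha_{in}^2+\Delta\omega_{in}^2\big)+\sum_n\Big(\frac{\|\Delta\beta_n\|^2}{\kappa_B}+\frac{\|\Delta\gamma_n\|^2}{\kappa_C}\Big)+\|\Delta\vartheta\|^2. \tag{2}
$$

When $N_x=\infty$, $\theta$ ranges over the points at finite distance from $\theta^0$.

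To recover the usual notation, give $\mathbf W_B$ the rows $\sqrt{N_x/N_u}\,\beta_n$ and $\mathbf W_C$ the rows $\gamma_n/\sqrt{N_xN_u}$. This multiplies the states by $\sqrt{N_x}$ and leaves the outputs unchanged. The learning rates become

$$
\eta_a\propto N_u,\qquad \eta_B\propto\kappa_BN_x/N_u,\qquad \eta_C\propto\kappa_C/(N_xN_u).
$$

The choice $\kappa_B=\kappa_C=\sqrt{N_u}$ is exactly $\mu$P-SSM for ZOH.

### 2.2 A task that the default spectrum does not learn

**The recency task.** Let $N_u$ be even and let every step size equal $\tau$. The key token $\mathsf K\in\mathbb R^{N_u}$ equals $\sqrt2$ on the first half of the channels and $0$ on the second. The query token $\mathsf Q$ is the reverse. Set $v=\mathsf K$ and $g=0$. The two examples ask whether the key is recent:

$$
(\mathsf K,\mathsf Q)\mapsto +Y,\qquad (\mathsf K,\underbrace{0,\dots,0}_{k-1},\mathsf Q)\mapsto -Y .
$$

For large $Y$, the initial loss is close to $Y^2$.

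**Theorem 2.1 (The real spectrum fails at every state size).** *Fix $\tau,\kappa_B,\kappa_C>0$, $\delta\in(0,1)$, and a delay $k\ge100$ with $16(k+1)e^{-(k-1)\tau/3}\le1$. There is $Y_0$ such that, for every $Y\ge Y_0$, every even $N_u$ and every $N_x\le\infty$, gradient flow on the recency task with the real spectrum satisfies*

$$
f_2(\theta_t)\ge-Y/4\quad\text{and}\quad\mathcal L(\theta_t)\ge Y^2/4\qquad\text{for all }t\ge0,
$$

*with probability at least $1-\delta$.*

*Proof sketch.* The full proof is in Appendix B.1. Mode $n$ adds $w_ne^{-|a_n|t}$ to the memory kernel, and the second label calls for slowly decaying modes with $w_n<0$. A rapidly decaying mode barely responds to the second example. There is therefore a *front* in the decay rate, beyond which only the first example exerts a force. That force drives negative modes to decay faster or to change sign, and it draws positive modes toward the front.

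The front advances, and any negative mode that it overtook would become useful. Its speed, however, is limited by the growth of the weights needed to hold $f_1$ near $Y$. Meanwhile, the logarithmic parameterization gives a pole $a$ the mobility $a^2$, so each mode reacts before the front arrives. Two monotone quantities then show that positive modes never turn negative.

Neither expressivity nor spurious critical points explain this failure.

**Proposition 2.2 (The failure is caused by training the poles).** *On the recency task with the real spectrum, the following hold almost surely, for every $Y$.*

1. *If the poles are frozen and $2\le N_x\le\infty$, gradient flow drives the loss to zero exponentially fast.*
2. *If the poles are trained and $N_x=\infty$, every critical point has zero loss.*

## 3 Identifying spectra that guarantee global convergence

We now turn to the complex spectrum. All proofs are in Appendix B.2.

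### 3.1 Time stamps

For $0\le j<L_p$, call $T^p_{j,i}=\sum_{l>j}\tau^p_{l,i}$ a *stamp* of channel $i$, and let $\mathcal T_i$ be the set of their distinct values. Put $\phi_T(a)=\int_0^Te^{at}dt$ and $u^p_0=0$. Unrolling (1) and summing by parts gives, for $r\in\mathbb R^P$,

$$
\langle r,f-g\rangle=\frac1{N_u}\sum_{i,n}\sum_{T\in\mathcal T_i}\mathrm{Re}\,\phi_T(a_{in})\;\gamma_n^\top Z_{i,T}(r)\,\beta_n, \tag{3}
$$

where

$$
Z_{i,T}(r)=\sum_{(p,j):\,T^p_{j,i}=T}r_p\,v^p_i\;\hat u^p_{L_p}\big(u^p_{j+1,i}\,\hat u^p_{j+1}-u^p_{j,i}\,\hat u^p_j\big)^\top .
$$

The matrices $Z_{i,T}$ involve no parameter of the layer. We state a general assumption in terms of them and verify it in Proposition 3.4.

**Assumption 3.1.** *There are constants $U,d,\sigma,M_0>0$, a set of channels $I$, and a subspace $\mathcal V\subseteq\mathbb R^P$ containing all differences $f(\theta)-f(\theta')$, such that for all $\vartheta$:*

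1. *The entries of $u^p_l$ and $v^p$ are bounded by $U$, and all $u^p_l$ lie in a fixed subspace of dimension $d$.*
2. *For all $r\in\mathcal V$, $\ \frac1{N_u}\sum_{i\in I}\sum_{T\in\mathcal T_i}T^2e^{-T}\|Z_{i,T}(r)\|_F^2\ge\sigma^2\|r\|^2$.*
3. *For $i\in I$, distinct $T,T'\in\mathcal T_i$ and $M\ge M_0$, $\ \big|\frac1M\sum_{M<n\le2M}e^{\mathrm i\omega_n(T-T')}\big|\le\frac1{4PL}$.*

Let $r(\theta)$ be the projection of $f(\theta)-\mathbf Y$ onto $\mathcal V$. Then $\mathcal L=\frac12\|r\|^2+\mathcal L_*$ for a constant $\mathcal L_*\ge0$.

In this section, constants $c,C$ may depend on $P,L,U,d,\sigma,M_0,\nu,\kappa_B,\kappa_C$, the largest stamp, the initial $\|g\|$ and the failure probability $\delta$. They do not depend on $N_x$ or $\mathbf Y$, and they have no further dependence on $N_u$.

### 3.2 A gradient bound far from initialization

**Proposition 3.2 (Gradient lower bound).** *Under Assumption 3.1, with probability at least $1-\delta/4$,*

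$$
\|\nabla\mathcal L(\theta)\|\ge c_0\,\big(1+\|\theta-\theta^0\|\big)^{1-2\nu}\,\|r(\theta)\|
$$

*for all $N_x\le\infty$ and all $\theta$ with $C_0(1+\|\theta-\theta^0\|)^2\le N_x$. The bound already holds for the part of the gradient that acts on the poles.*

*Proof sketch.* A point at distance $\ell$ from $\theta^0$ has moved only $O(\ell^2)$ modes appreciably. Hence most modes in a block $M<n\le2M$ with $M\asymp(1+\ell)^2$ are near their initial values. Their phases separate the stamps, and together they contribute order $M^{1-2\nu}$ to the tangent kernel.

### 3.3 Convergence of gradient descent and SGD

Along gradient flow, the residual norm falls by at least $c_0(1+\ell)^{1-2\nu}$ per unit of path length $\ell$. The integral of this function diverges exactly when $\nu\le1$, so any initial residual is exhausted along a path of finite length. S4D-Lin is the borderline case.

By SGD we mean steps along the unbiased gradient estimate from independent uniform minibatches of a fixed size.

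**Theorem 3.3 (Global convergence).** *Let Assumption 3.1 hold and let $\delta\in(0,1)$. There are $N_0,\lambda,\eta_0>0$ such that, for every $N_0\le N_x\le\infty$ and every learning rate $0<\eta\le\eta_0$, gradient descent satisfies*

$$
\mathcal L(\theta_t)-\mathcal L_*\le C(1+\|\mathbf Y\|)^2(1-\eta\lambda)^t\qquad\text{for all }t,
$$

*and converges to a global minimizer, with probability at least $1-\delta$. The same holds for gradient flow, with the factor $e^{-\lambda t}$, and for SGD with any batch size when $\mathcal L_*=0$. One can take $\lambda=cN_0^{1-2\nu}$ and*

$$
N_0\le e^{C(1+\|\mathbf Y\|)}\ \text{ if }\nu=1,\qquad N_0\le C(1+\|\mathbf Y\|)^{1/(1-\nu)}\ \text{ if }\nu<1 .
$$

*Besides the quantities listed above, $\eta_0$ depends only on $\|\mathbf Y\|$ and on local bounds for the first two derivatives of the entries of $u,v,g$.*

Mamba's step sizes have the form $\tau^p_{l,i}=\mathrm{Softplus}(\tau_{0,i}+\zeta^p_l)$, where $\zeta^p_l$ is a score computed from the input. We call them *generic* if the scores are fixed and each $\tau_{0,i}$ is drawn from a density.

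**Proposition 3.4 (When the assumption holds).**

*(a) Fixed features. If $u,v,g$ are fixed, Assumption 3.1 holds for every dataset when $\nu<1$. When $\nu=1$, it holds if no two distinct stamps of a channel differ by an even integer. This is almost surely the case for generic step sizes.*

*(b) Trainable backbones. Suppose that $u$ and $v$ are bounded, and that all $\|\hat u^p_l\|$ and $|v^p_i|$ are bounded away from zero, uniformly in $\vartheta$. Suppose that the step sizes are generic and that no two sequences have the same multiset of scores. Then Assumption 3.1 holds almost surely with $\mathcal V=\mathbb R^P$, so $\mathcal L_*=0$.*

The feature condition in (b) holds for a smooth network of any depth if one appends a constant coordinate to its output and applies RMS normalization. The offset $g$ can carry a residual path. If distinct tokens have distinct scores, the last condition says that no training sequence is a permutation of another.

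> **Conditions for global convergence of a complex S6 layer.** Under Assumption 3.1, frequencies $\omega_n=\pi n^\nu$ with $\frac12<\nu\le1$ suffice. The convergence of $\sum_n\omega_n^{-2}$ keeps the infinite-state layer finite. The divergence of $\sum_n\omega_n^{-1}$ lets training remove a residual of any size.

For irrational $\tau$, Proposition 3.4(a) covers the recency task, whose minimum loss is zero. Thus, with enough states, S4D-Lin solves the task of Theorem 2.1 under the same scaling and the same algorithm.

## 4 Global convergence implies a feature learning limit for all time

Couple the models of different state sizes by truncating one infinite initialization. Let $\theta^N_t$ be the iterates with $N$ states, leaving the unused modes at their initial values.

**Proposition 4.1 (The limit describes all of training).** *In the setting of Theorem 3.3, fix $N_u$ and run full-batch gradient descent with $\eta\le\eta_0$. With probability at least $1-\delta$,*

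$$
\sup_{t\ge0}\|\theta^N_t-\theta^\infty_t\|\to0\qquad\text{as }N\to\infty .
$$

*On the same event, suppose that $u,v,g$ are fixed and that the infinite model does not start at a minimizer. Then the norms of the first updates of the poles and of the states converge to finite, nonzero limits.*

In the normalization of $\mu$P-SSM, the state updates therefore have size $\Theta(\sqrt{N_x})$, which is the criterion of Vankadara et al. (2024) for nontrivial updates. The first claim says that the final trained parameters also converge as states are added.

## 5 Related work

**Feature learning and global convergence.** Chizat and Bach (2018) and Chen et al. (2025) prove optimality of feature learning limits provided that training converges. Chen et al. (2022) obtain linear rates for networks whose trained hidden layer receives linearly independent fixed features.

The closest predecessor of Theorem 3.3 is Caron et al. (2025), who study shallow networks with unequal node scalings. The idea of bounding the tangent kernel through units that barely move, while other units learn features, appears in their work. Their convergence theorems reserve a fixed positive share of the kernel for a uniformly scaled, lazy component. The layer (1) has no such component, so the modes used in our bound must change as training proceeds.

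The path length argument is classical (Polyak, 1963; Oymak and Soltanolkotabi, 2019; Chatterjee, 2022). The divergent integral is that of Hadamard's global inversion theorem (Plastock, 1974). We also use the balancedness invariant of homogeneous models (Du et al., 2018).

**Training of SSMs.** Hardt et al. (2018) prove that projected SGD identifies linear time-invariant systems under a condition on their poles. Li et al. (2022) show that targets with long memory produce long plateaus. Smékal et al. (2024) solve simplified linear dynamics, and Shandirasegaran et al. (2026) analyze a simplified Mamba block on structured data without training its transition matrix.

**Real and complex spectra.** Ran-Milo et al. (2024) show that real SSMs can need far more states, or exponentially larger weights, than complex ones to express a given map. Theorem 2.1 gives a separation in optimization. Its target is expressible, and even learnable, with two fixed real poles, yet it is not learned with infinitely many trained poles and unlimited time.

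## 6 Discussion

A scaling rule decides whether the transition matrix moves. Our results show that the spectrum decides whether this movement is safe. Real modes of high index barely see the distant past, and they can be diverted before they become useful. Complex modes of high index still see the whole sequence, and they form a reserve that no finite training path exhausts.

**Limitations.** Theorem 2.1 concerns gradient flow, a common step size and labels above a very large threshold. It does not say how often the failure occurs on natural data. The state size in Theorem 3.3 is sufficient, and we do not claim that it is necessary. We have not tracked its dependence on the number or length of the sequences. Trained step sizes, Euler discretization, adaptive optimizers and generalization are not covered.

## A Background

**Theorem A.1 (Ville and Doob).** *A nonnegative supermartingale satisfies $\mathbb P(\sup_tX_t\ge c)\le\mathbb EX_0/c$. A martingale in a separable Hilbert space satisfies $\mathbb E\sup_t\|W_t\|^2\le4\sup_t\mathbb E\|W_t\|^2$, and it converges almost surely if the right side is finite.*

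**Theorem A.2 (Fejér; Kuipers and Niederreiter, 1974, Chapter 1).** *If $0<\nu<1$ and $c\ne0$, then $\frac1M\sum_{n\le M}e^{\mathrm icn^\nu}\to0$.*

For $\nu=1$, the same limit holds whenever $c\notin2\pi\mathbb Z$, by summing a geometric series.

## B Proofs

### B.1 The real spectrum

**Reduction.** Define

$$
\psi_1(b)=\int_1^2e^{-bt}dt,\qquad\psi_2(b)=\int_k^{k+1}e^{-bt}dt=q(b)\psi_1(b),\qquad q(b)=e^{-(k-1)b}.
$$

Then $e^{-2b}\le\psi_1(b)\le e^{-b}$. The functions $h_j=-\psi_j'/\psi_j$ satisfy $h_1\in[1,2]$ and $h_2\in[k,k+1]$. On the recency task, (1) gives

$$
f_j=\frac{2\tau}{N_u}\sum_{i\le N_u/2}\sum_n\langle\beta_n,\hat{\mathsf K}\rangle\langle\gamma_n,\hat{\mathsf Q}\rangle\,\psi_j(\tau|a_{in}|). \tag{4}
$$

On any ball around $\theta^0$ we have $|a_{in}|\ge cn$, so the terms of (4) and their derivatives decay exponentially in $n$. Thus $f$ is almost surely smooth with bounded derivatives on balls, also for $N_x=\infty$. The flow is unique, and it exists for all time because $\|\theta_t-\theta^0\|^2\le t\mathcal L(\theta^0)$.

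By uniqueness, the channels $i\le N_u/2$ keep equal poles. Put $b_n=\tau|a_{in}|$, so that $\log b_n$ is trained at rate $2$. For the rest of this section, let $\beta_n$ and $\gamma_n$ denote the scalars $\sqrt{2/\kappa_B}\langle\beta_n,\hat{\mathsf K}\rangle$ and $\sqrt{2/\kappa_C}\langle\gamma_n,\hat{\mathsf Q}\rangle$, which are also trained at rate $2$.

Rescale the outputs and $Y$ by a common constant, and rescale time. We obtain unit-rate gradient flow of $\frac12(e_1^2+e_2^2)$ in the variables $(\beta_n,\gamma_n,\log b_n)$, where

$$
F_j=\sum_nw_n\psi_j(b_n),\quad w_n=\beta_n\gamma_n,\quad e_1=Y-F_1,\quad e_2=Y+F_2,\quad b_n(0)=\tau n .
$$

Put $m_n=\beta_n^2+\gamma_n^2$. The quantity $D_n=|\beta_n^2-\gamma_n^2|$ is conserved, and $m_n^2=D_n^2+4w_n^2$. The tangent kernel is

$$
K_{jj'}=\sum_n\big(m_n\psi_j\psi_{j'}+b_n^2w_n^2\psi_j'\psi_{j'}'\big)(b_n).
$$

All its terms are nonnegative, and $\dot e_1=K_{12}e_2-K_{11}e_1$.

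***Proof of Theorem 2.1.*** The pair $(\beta_n-\gamma_n,\beta_n+\gamma_n)$ is initially a nondegenerate Gaussian, so $\mathbb ED_n^{-3/4}<\infty$. Hence $\mathbb P(D_n\le\epsilon n^{-3/2})\le C\epsilon^{3/4}n^{-9/8}$. By a union bound, there is $\Gamma\ge1$ such that, with probability at least $1-\delta$,

$$
m_n(0)\le\Gamma n\quad\text{and}\quad D_n\ge n^{-3/2}/\Gamma\qquad\text{for all }n .
$$

We work on this event. Constants $c,C,C_1$ in this proof depend only on $\tau,k,\Gamma$. We choose $z_0\ge\max(1,\tau)$ large in terms of these constants, and then $Y_0\ge4$ large in terms of $z_0$. In particular,

$$
\sum_n|w_n(0)|\psi_1(\tau n)\le Y/4. \tag{5}
$$

Since the loss decreases, $|e_1|,|e_2|\le2Y$ at all times.

**Step 0: the front.** Use the clock $s=\int_0^te_1\,dt'$. Let $s_0=z_0^{-1/8}/\psi_1(z_0)$. Define the front by $z(s)=\tau/3$ for $s<s_0$, and for $s\ge s_0$ as the solution $z\ge z_0$ of

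$$
s\,\psi_1(z)=z^{-1/8}. \tag{6}
$$

It is nondecreasing and right-continuous. For $s\ge s_0$ we have $\partial_sz\le2/s$ and $z^{-1/8}e^z\le s\le e^{2z}$. Consider the conditions

$$
e_2\ge Y/2,\qquad e_1\ge4(k+1)Y\,q(z(s)). \tag{H}
$$

The second bound is nonincreasing in $s$, and it is at most $Y/4$ by the choice of $k$. By (5), both conditions hold strictly at time zero.

Suppose that (H) holds on a maximal interval with finite endpoint $t_*$, and let $s_*$ be the clock at $t_*$. By continuity, (H) holds at $t_*$. We show that $e_2(t_*)\ge3Y/4$, and that $\dot e_1(t_*)>0$ if the second condition is tight. Then (H) extends past $t_*$, a contradiction.

On $[0,s_*]$, put $\chi=e_2/e_1\ge1/4$ and $G=\psi_1-\chi\psi_2$. Each mode obeys

$$
\partial_sw=mG(b),\qquad\partial_sm=4wG(b),\qquad\partial_sb=b^2wG'(b).
$$

By (H), $\chi|\psi_2'(b)|\le\psi_1(b)/2$ for $b\ge z(s)$. Therefore

$$
\tfrac12\psi_1\le G\le\psi_1,\qquad\tfrac12\psi_1\le-G'\le2\psi_1\qquad\text{for }b\ge z(s). \tag{7}
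$$

We also need the following implication, valid for any fixed $C_1$ once $z_0$ is large:

$$
s\ge s_0,\quad b\ge\tau,\quad s\,\psi_1(b)\le C_1b^{-1/4}\quad\Longrightarrow\quad b>z(s)+1. \tag{8}
$$

Indeed, $b^{1/4}\psi_1(b)$ is positive, continuous, and decreasing for $b\ge1/4$. So $\tau\le b\le z+1$ would give $s\,b^{1/4}\psi_1(b)\ge c\,s\,z^{1/4}\psi_1(z)=cz^{1/8}>C_1$.

**Step 1: negative modes stay ahead of the front.** Fix a mode $n$. Suppose that $w<0$ and $b>z$ on $[0,s)$. By (7), $b$ increases and $|w|$ decreases there, and

$$
|w(s')|\ge\tfrac12D\,\psi_1(b(s))\,(s-s')\qquad\text{for }s'\le s .
$$

Since $\partial_sb\ge\frac12b^2|w|\psi_1(b)$, integration gives, with $b=b(s)$,

$$
\frac D8\psi_1(b)s^2\le\int_\tau^b\frac{d\xi}{\xi^2\psi_1(\xi)}\le\frac1{\psi_1(b)}\int_\tau^b\frac{e^{\xi-b}}{\xi^2}d\xi\le\frac C{b^2\psi_1(b)} .
$$

As $b\ge\tau n$, we have $D\ge cb^{-3/2}$, and hence

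$$
s\,\psi_1(b(s))\le C\,b(s)^{-1/4}. \tag{9}
$$

It follows that $b(s)>z(s)$: by (8) if $s\ge s_0$, and because $b\ge\tau$ otherwise. So the mode does not meet the front up to and including the first time $s_1$ at which $w\ge0$.

**Step 2: positive modes stay positive.** Suppose that $s_1$ exists, possibly with $s_1=0$, and put $b_1=b(s_1)\ge\tau n$. Let $s_2>s_1$ be the first time at which $b\le z$. Until then, (7) makes $w$ increase strictly and $b$ decrease. If there is no such time, we are done.

Whenever $w\ge0$, on either side of the front,

$$
\begin{aligned}
\partial_s(m-2/b)&=2w\big[(2-h_1)\psi_1+\chi(h_2-2)\psi_2\big]\ge0,\\
\partial_s(m-1/b)&=w\big[(4-h_1)\psi_1+\chi(h_2-4)\psi_2\big]\ge2w\psi_1 .
\end{aligned} \tag{10}
$$

The first line and $m(s_1)\ge D$ give

$$
m-D\ge2/b-2/b_1\qquad\text{at time }s_2. \tag{11}
$$

Since $w$ vanishes only when $m=D$, it suffices to keep $m-D$ positive after $s_2$.

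*Case 1: $b(s_2)\le b_1/3$.* This includes the case $s_2<s_0$. By (11), $m-D-1/b>0$ at $s_2$. By (10), it stays positive.

*Case 2: $b(s_2)>b_1/3$.* Then $s_2\ge s_0$. On $[s_1,s_2)$, (7) gives

$$
w\ge\tfrac12D\psi_1(b_1)(s-s_1),\qquad\partial_s\big(1/\psi_1(b)\big)\le-b_1^2w/18 .
$$

Because $1/\psi_1(b)$ stays positive, $b_1^2D\,\psi_1(b_1)^2(s_2-s_1)^2\le72$. Together with $D\ge cb_1^{-3/2}$ and (9) at $s_1$, this yields $s_2\psi_1(b_1)\le C_1b_1^{-1/4}$. Writing $z_2=z(s_2)$, we get $b_1>z_2+1$ from (8). Also $\tau n\le b_1<3z_2$, so $D\ge cz_2^{-3/2}$.

For $s\ge s_2$, define

$$
Q=\min\{\,m-D,\ \ m-D-1/b+1/z\,\}.
$$

By (11) and $b(s_2)\le z_2$, we have $Q(s_2)\ge2/z_2-2/(z_2+1)\ge z_2^{-2}$. As long as $Q\ge\frac12z_2^{-2}$, the inequality $4w^2\ge2D(m-D)$ gives $w\ge cz_2^{-7/4}\ge cz^{-7/4}$.

The first entry of the minimum is active only when $b\ge z$, and then its derivative is $4wG\ge0$. The second is active only when $b\le z$. By (10) and (6), its derivative is then at least

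$$
2w\psi_1(z)-\frac{\partial_sz}{z^2}\ge\frac2s\big(cz^{-15/8}-z^{-2}\big)\ge0,
$$

for $z_0$ large. So $Q$ is nondecreasing and $w$ stays positive.

**Step 3: global bounds.** By Steps 1 and 2, a mode with $w_n<0$ has been negative from the start, with $|w_n|$ decreasing and $b_n$ increasing. By (5), these modes contribute at most $Y/4$ in absolute value to each $F_j$. Since $F_1\le Y$, it follows that on $[0,s_*]$

$$
F_2\ge-Y/4,\qquad e_2\ge3Y/4,\qquad\sum_n|w_n|\psi_1(b_n)\le2Y. \tag{12}
$$

Every mode satisfies $\partial_sm\le4w_+\psi_1(b)\le2m$, where we use (7) if $w<0$. Hence

$$
m_n\le e^{2s}m_n(0),\qquad\sum_n\big(m_n-m_n(0)\big)_+\le8Ys. \tag{13}
$$

For $b\le1/(2k)$ we have $q>1/2$, so $G'\ge(k/8-2)\psi_1>0$. Positive modes cannot move downward in that region, and negative modes never move downward. Thus every $b_n\ge\min(\tau,1/(2k))$.

**Step 4: the second condition is preserved.** Suppose that it is tight at $t_*$, so that $F_1\ge3Y/4$. Write $z=z(\max(s_*,s_0))$. Call a mode *dormant* if $\tau n>3z$, and *awake* otherwise.

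While a dormant mode has $|b-\tau n|\le1$ and $m\le2\Gamma n$, it obeys (7), so $|\partial_sb|+|\partial_sm|\le Cn^3e^{-\tau n}$. Since $s_*\le e^{2z}\le e^{2\tau n/3}$, its total change is at most $Cn^3e^{-\tau n/3}<1$. So these bounds persist up to $s_*$, and for $z_0$ large

$$
\sum_{\text{dormant}}m_n(1+b_n)\psi_1(b_n)\le1. \tag{14}
$$

There are at most $3z/\tau$ awake modes, and their $m_n(0)$ sum to at most $Cz^2$. If $s_*\le s_0$, then (13) and (14) give $F_1\le1+Cz_0^2e^{2s_0}<3Y/4$ for $Y_0$ large, a contradiction. So $s_*>s_0$, and (13) gives

$$
\sum_{\text{awake}}m_n\le Cz^2+8Ys_*\le9Ys_*. \tag{15}
$$

Put $z^-=z-\frac1{32}\log z$. By (6) and $h_1\le2$, we have $s_*\psi_1(z^-)\le z^{-1/16}$. By (15), the awake modes with $b_n\ge z^-$ contribute at most $9Yz^{-1/16}\le Y/4$ to $F_1$. The dormant modes contribute at most $Y/4$. So the awake modes with $b_n<z^-$ contribute at least $Y/4$. Cauchy–Schwarz and the lower bound on $b_n$ now give

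$$
K_{12}\ge c\,Y^2z^{-1}q(z^-)=c\,Y^2z^{(k-1)/32-1}q(z).
$$

To bound $K_{11}$, note that $b\psi_1(b)$ decreases for $b\ge1$. Use (12) for modes with $b_n\le z$, (15) and (6) for awake modes with $b_n>z$, and (14) for the rest. This gives $\sum_nb_n|w_n|\psi_1(b_n)\le12zY$. Also $m_n\le m_n(0)+2|w_n|$, so $\sum_nm_n\psi_1(b_n)^2\le Cz^2+4Y$. Hence $K_{11}\le Cz^2Y^2$, and

$$
\dot e_1=K_{12}e_2-K_{11}e_1\ge Y^3q(z)\big(c\,z^{(k-1)/32-1}-Cz^2\big)>0,
$$

because $(k-1)/32>3$ and $z_0$ is large.

Thus (H) and (12) hold for all time, and the loss is at least $\frac12(3Y/4)^2>Y^2/4$. No constant depended on $N_x$ or $N_u$. ∎

***Proof of Proposition 2.2.*** Write $\psi=(\psi_1,\psi_2)^\top$. With frozen poles, the tangent kernel dominates $\sum_{n\le2}D_n\psi(\tau n)\psi(\tau n)^\top$ at all times. This matrix is almost surely positive definite, since $q(\tau)\ne q(2\tau)$. This proves the first claim.

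For the second, almost surely the initial weights do not tend to zero. So any $\theta$ at finite distance from $\theta^0$ has $m_n\ne0$ for infinitely many $n$. At a critical point, differentiating (4) in the weights of such a mode gives

$$
e_1=e_2\,\frac{\sum_{i\le N_u/2}\psi_2(\tau|a_{in}|)}{\sum_{i\le N_u/2}\psi_1(\tau|a_{in}|)} .
$$

The ratios are positive and tend to zero as $n\to\infty$, so they take at least two values. Hence $e_1=e_2=0$. ∎

### B.2 The complex spectrum

Only the projections of $\beta_n,\gamma_n$ onto the feature subspace enter (3), so we regard them as vectors in $\mathbb R^d$. Write $\mathrm{avg}_i=\frac1{N_u}\sum_i$, and define

$$
\mu_n=1+\|\beta^0_n\|+\|\gamma^0_n\|,\qquad\Phi^N_{i,T}(\theta)=\sum_{n\le N}\mathrm{Re}\,\phi_T(a_{in})\,\gamma_n\beta_n^\top,
$$

$$
X_{in}=\big(e^{\mathrm i\omega_nT}\gamma_n^0\otimes\beta_n^0\big)_{T\in\mathcal T_i},\qquad\Sigma_{i,M}=\frac1M\sum_{M<n\le2M}X_{in}X_{in}^* .
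$$

For a displacement $\Delta\theta$, put $\Delta_{in}=|\Delta\alpha_{in}|+|\Delta\omega_{in}|+\|\Delta\beta_n\|+\|\Delta\gamma_n\|$. By (2) and Assumption 3.1,

$$
\mathrm{avg}_i\sum_n\Delta_{in}^2\le C\|\Delta\theta\|^2,\qquad\|Z_{i,T}(r)\|_F\le C\|r\|. \tag{16}
$$

**Lemma B.1 (Initialization).** *There is an event $\mathcal E$ of probability at least $1-\delta/4$ on which the following hold for all $n,N$ and all powers of two $M$.*

1. $\mu_n^2\le Cn^{1/4}$, $\ \sum_n\mu_n^4/\omega_n^2\le C$, *and* $\ \frac1M\sum_{M<n\le2M}\mu_n^8\le C$.
2. $\mathrm{avg}_i\sum_T\|\Phi^N_{i,T}(\theta^0)\|_F^2\le C$, *and each $\Phi^N_{i,T}(\theta^0)$ converges as $N\to\infty$.*
3. $\mathrm{avg}_i\|\Sigma_{i,M}-\mathbb E\Sigma_{i,M}\|_F\le CM^{-1/4}$.

*Proof.* The three bounds in item 1 follow from Gaussian tails, from $2\nu>1$, and from the strong law of large numbers. For item 2, the summands are independent and centered, and $|\phi_T(a^0_{in})|\le2/\omega_n$, so Theorem A.1 and Markov's inequality apply. For item 3, independence gives $\mathbb E\|\Sigma_{i,M}-\mathbb E\Sigma_{i,M}\|_F\le CM^{-1/2}$. Apply Markov's inequality and sum over powers of two. ∎

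**Lemma B.2 (Smoothness).** *Let $\mathcal K(\rho,n_1)$ be the convex set of $\theta$ with $\|\theta-\theta^0\|\le\rho$ and $|\omega_{in}-\omega_n|\le\omega_n/2$ for all $i$ and all $n\ge n_1$. On $\mathcal E$, the norms of $f-\mathbf Y$, $Df$ and $D^2f$ on this set are at most some $\Lambda\ge1$. The bound depends only on $\rho$, $n_1$ and the quantities allowed for $\eta_0$ in Theorem 3.3. For fixed $N_u$, the model with $N$ states converges in $C^2$ on every ball as $N\to\infty$.*

*Proof.* For $j+j'\le2$,

$$
\partial_\alpha^j\partial_\omega^{j'}\phi_T=\int_0^T(\mathrm it)^{j'}q_j(te^\alpha)e^{\mathrm i\omega t}dt,\qquad q_j(\xi)=(\xi\partial_\xi)^je^{-\xi}.
$$

Each $q_j$ is bounded and has bounded variation on $[0,\infty)$. So the integral is at most $C\min(1,1/|\omega|)$, using integration by parts for the second bound.

Thus, on $\mathcal K$, the $n$-th summand of $\Phi_{i,T}$ and its first two derivatives are bounded by $c_n$, where $c_n=C(\mu_n+\rho)^2$ for $n<n_1$ and $c_n=C(\mu_n+\rho)^2/\omega_n$ otherwise. Lemma B.1 bounds $\sum_nc_n^2$.

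In a unit direction, the first two derivatives of $\Phi_{i,T}$ are at most $\sum_nc_n\Delta_{in}$ and $\sum_nc_n\Delta_{in}^2$. Their channel averages are bounded by (16) and Cauchy–Schwarz. Integrating from $\theta^0$ bounds the average of $\|\Phi_{i,T}\|_F$ as well. The product rule in (3) gives the first claim.

For fixed $N_u$, every ball lies in some $\mathcal K(\rho,n_1)$. The same estimates applied to the modes $n>N$, with Lemma B.1(2) and $\sum_{n>N}c_n^2\to0$, give the second claim. ∎

In particular, the infinite-state model and its gradient flow are well defined.

***Proof of Proposition 3.2.*** Work on $\mathcal E$. Let $\ell=\|\theta-\theta^0\|$ and $r=r(\theta)$. Let $M$ be the smallest power of two with $M\ge C_1(1+\ell)^2$, where $C_1\ge\max(1,M_0)$ is chosen below. With $C_0=4C_1$ we have $2M\le N_x$. For arrays indexed by channels and modes, write

$$
\|H\|_M^2=\frac1{MN_u}\sum_{i\in I}\sum_{M<n\le2M}|H_{in}|^2 .
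$$

With $Z_{i,T}=Z_{i,T}(r)$ evaluated at the current $\vartheta$, define

$$
J_{in}=\sum_T\phi_T'(a_{in})\,\gamma_n^\top Z_{i,T}\beta_n,\qquad H_{in}=\sum_TTe^{a^0_{in}T}\,\gamma_n^{0\top}Z_{i,T}\beta^0_n .
$$

By (2) and (3), the squared norm of the pole gradient is

$$
\mathrm{avg}_i\sum_n\big(e^{2\alpha_{in}}(\mathrm{Re}\,J_{in})^2+(\mathrm{Im}\,J_{in})^2\big). \tag{17}
$$

*The initial modes detect the residual.* Put $\mathbf z_i=(Te^{-T/2}Z_{i,T})_T$. Then $\frac1M\sum_{M<n\le2M}|H_{in}|^2=\mathbf z_i^\top\Sigma_{i,M}\mathbf z_i$. We have $\mathbb E\Sigma_{i,M}=\Omega\otimes\mathrm{Id}$, where $\Omega$ has unit diagonal and its other entries are the averages in Assumption 3.1(3). As $|\mathcal T_i|\le PL$, Gershgorin's theorem gives $\Omega\succeq\frac34\mathrm{Id}$ for $i\in I$. By Assumption 3.1(2) and Lemma B.1(3), for $C_1$ large,

$$
\|H\|_M^2\ge\big(\tfrac34\sigma^2-CM^{-1/4}\big)\|r\|^2\ge\tfrac14\sigma^2\|r\|^2 .
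$$

*Most of them have not moved.* Call $(i,n)$ good if the displacement $\theta-\theta^0$ has $\Delta_{in}\le\epsilon$, where $\epsilon\le1/2$. By (16), the bad pairs form a fraction at most $C/(\epsilon^2C_1)$ of the block. Since $|H_{in}|\le C\mu_n^2\|r\|$, Cauchy–Schwarz and Lemma B.1(1) give

$$
\|H\mathbf 1_{\rm bad}\|_M\le C(\epsilon^2C_1)^{-1/4}\|r\| .
$$

On good pairs, the identity $a\phi_T'(a)=Te^{aT}-\phi_T(a)$ gives

$$
|a_{in}J_{in}-H_{in}|\le C\mu_n^2(\epsilon+1/\omega_M)\|r\| .
$$

Choose $\epsilon$ small and then $C_1$ large. The last three displays yield $\|aJ\mathbf 1_{\rm good}\|_M\ge\sigma\|r\|/4$.

On good pairs in the block, $e^{\alpha_{in}}\ge c$ and $|a_{in}|\le CM^\nu$. So (17) is at least $cM^{1-2\nu}\|r\|^2\ge c(1+\ell)^{2-4\nu}\|r\|^2$. ∎

***Proof of Theorem 3.3.*** Condition on an initialization in $\mathcal E$. By Lemma B.1(2), $\|r(\theta^0)\|\le R:=C(1+\|\mathbf Y\|)$. Let $\varsigma(\ell)=c_0(2+\ell)^{1-2\nu}$. Since $\nu\le1$, we can define $\rho$, and then $N_0$ and $\lambda$, by

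$$
\int_0^\rho\varsigma=8R/\delta,\qquad N_0=C_0(2+\rho)^2,\qquad\lambda=\varsigma(\rho)^2 .
$$

Evaluating the integral gives the stated bounds on $N_0$ and $\lambda$.

*Gradient flow.* Let $\ell$ be the path length. While $\ell\le\rho$, Proposition 3.2 gives $\frac d{dt}\|r\|\le-\varsigma(\ell)\dot\ell$. Hence $\int_0^\ell\varsigma\le R$, and $\ell$ never reaches $\rho$. So the path has finite length, and $\frac d{dt}\|r\|^2\le-2\lambda\|r\|^2$.

*Discrete steps.* Both algorithms have the form $\theta_{t+1}=\theta_t-\eta Df(\theta_t)^*\tilde r_t$, where $\mathbb E_t\tilde r_t=r_t$ and $\|\tilde r_t\|\le P\|r_t\|$. Here $\mathbb E_t$ is the expectation given the past. Write $\nabla_t=\nabla\mathcal L(\theta_t)$ and

$$
\ell_t=\eta\sum_{j<t}\|\nabla_j\|,\qquad W_t=\theta_t-\theta^0+\eta\sum_{j<t}\nabla_j .
$$

Let $t_*$ be the first time at which $\ell_t>\rho$ or $\|W_t\|>1$. For $t<t_*$ we have $\|\theta_t-\theta^0\|\le\ell_t+1$, so

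$$
\|\nabla_t\|\ge\varsigma(\ell_t)\|r_t\|\ge\sqrt\lambda\,\|r_t\|,\qquad\eta\sum_{j<t}\|r_j\|\le\rho/\sqrt\lambda. \tag{18}
$$

A step from such a $\theta_t$ changes $\omega_{in}$ by at most $C\eta(\mu_n+\rho)^2\|r_t\|$. Since $\mu_n^2\le Cn^{1/4}$, we can choose $n_1$ so that

$$
C(\mu_n+\rho)^2\big(\rho/\sqrt\lambda+1\big)\le\omega_n/2\qquad\text{for }n\ge n_1 .
$$

Then $\theta_t\in\mathcal K:=\mathcal K(\rho+2,n_1)$ for $t<t_*$. Let $\Lambda$ be the bound of Lemma B.2 on $\mathcal K$, and set

$$
\eta_0=\min\Big\{\frac1{2P\Lambda^2},\ \frac1{2\lambda},\ \frac\lambda{2P^2\Lambda^4},\ \frac{\delta\lambda}{16P^2\Lambda^2R^2}\Big\}.
$$

For $t<t_*$, the next step has length at most $1$ and $\eta\|r_t\|\le1$, so $\theta_{t+1}\in\mathcal K$ too. The Hessian of $\mathcal L$ is at most $2\Lambda^2$ on this convex set. With (18), Taylor's theorem gives

$$
\mathbb E_t\|r_{t+1}\|^2\le\|r_t\|^2-2\eta\|\nabla_t\|^2+2\eta^2P^2\Lambda^4\|r_t\|^2\le\|r_t\|^2-\eta\|\nabla_t\|^2. \tag{19}
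$$

If $r_t=0$, the iterates stay fixed. Otherwise, Jensen's inequality and the monotonicity of $\varsigma$ give

$$
\mathbb E_t\|r_{t+1}\|\le\|r_t\|-\frac{\eta\|\nabla_t\|^2}{2\|r_t\|}\le\|r_t\|-\frac12\int_{\ell_t}^{\ell_{t+1}}\varsigma .
$$

We now apply Theorem A.1 three times.

1. The process $\|r_t\|+\frac12\int_0^{\ell_t}\varsigma$, stopped at $t_*$, is a nonnegative supermartingale. So stopping with $\ell_t>\rho$ has probability at most $\delta/4$.
2. By (18) and (19), $(1-\eta\lambda)^{-t}\|r_t\|^2\mathbf 1_{t<t_*}$ is a nonnegative supermartingale. It exceeds $4R^2/\delta$ with probability at most $\delta/4$.
3. The stopped process $W_{t\wedge t_*}$ is a martingale. By item 2, its second moment is at most $\eta^2P^2\Lambda^2R^2\sum_j(1-\eta\lambda)^j\le\delta/16$. So stopping with $\|W_t\|>1$ has probability at most $\delta/4$.

Outside these events, $t_*=\infty$ and the stated rate holds. Together with $\mathcal E$, this has probability at least $1-\delta$. The step lengths are at most $\eta P\Lambda\|r_t\|$ and hence summable, so $\theta_t$ converges to a point with $r=0$. That point is a global minimizer, because $\mathcal L\ge\mathcal L_*$ everywhere.

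For full-batch descent, $W_t=0$ and the inequalities are deterministic. The conclusion then holds on all of $\mathcal E$, simultaneously for all $N_x\ge N_0$. ∎

***Proof of Proposition 3.4.*** We first consider generic step sizes. The difference of two stamps of channel $i$ is an analytic function of $\tau_{0,i}$ that tends to $0$ as $\tau_{0,i}\to-\infty$. So it almost surely avoids $2\mathbb Z$, unless it vanishes identically. In that case the polynomials $\prod_{l>j}(1+\xi e^{\zeta^p_l})$ of the two suffixes agree, so the suffixes have the same multiset of scores.

There are finitely many stamps, so Theorem A.2 and the remark after it give Assumption 3.1(3) in every case of the proposition, with $I$ the set of all channels.

(a) Condition 1 holds with $d\le PL$. Let $\mathcal V$ be the orthogonal complement of $\{r:Z_{i,T}(r)=0\text{ for all }i,T\}$. By (3), it contains all differences of predictions. The quadratic form in condition 2 is positive definite on $\mathcal V$ by construction.

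(b) Condition 1 holds with $d=N_u$. Almost surely, $T^p_{0,i}=T^{p'}_{j,i}$ only if $(p',j)=(p,0)$ or $L_{p'}>L_p$. Hence

$$
Z_{i,T^p_{0,i}}(r)=r_p\,v^p_i\,u^p_{1,i}\;\hat u^p_{L_p}(\hat u^p_1)^\top+E_i,\qquad\|E_i\|_F\le C\sum_{p':L_{p'}>L_p}|r_{p'}| .
$$

The first term has root mean square at least $c|r_p|$ over the channels, uniformly in $\vartheta$. Downward induction on the length gives $\|r\|^2\le C\,\mathrm{avg}_i\sum_T\|Z_{i,T}(r)\|_F^2$ for all $r\in\mathbb R^P$. Finally, $T^2e^{-T}$ is bounded below on the finite set of stamps, which gives condition 2. ∎

***Proof of Proposition 4.1.*** Work on $\mathcal E$. By Lemma B.2, the gradients are uniformly Lipschitz and converge uniformly on balls as $N\to\infty$. Induction gives $\theta^N_t\to\theta^\infty_t$ for each $t$. By the proof of Theorem 3.3, the distance travelled after time $t$ tends to zero as $t\to\infty$, uniformly in $N_0\le N\le\infty$. These two facts give convergence uniformly in time.

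If the initial residual of the infinite model is nonzero, so is its pole gradient, by Proposition 3.2. This proves the claim for the poles.

For the states, apply the first update to the poles and the $\beta_n$ only. This point lies in $\mathcal K$ and has the same states as $\theta_1^\infty$. Since $\eta\Lambda^2\le1/2$, its loss is strictly below the initial loss. The $\gamma_n$ are unchanged, so by (1) some state has changed.

Finally, on $\mathcal K$ we have $|x_{l,in}|\le C(\mu_n+\rho)/\omega_n$ for $n\ge n_1$, which is square summable. By dominated convergence, the first state updates converge in $\ell^2$ to the nonzero update of the infinite model. ∎
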